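\documentclass[11pt]{article}
\usepackage[letterpaper,margin=0.95in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{lmodern,microtype,float}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algpseudocode}
\usepackage[hidelinks]{hyperref}

\theoremstyle{definition}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{prop}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\cM}{\mathcal M}
\newcommand{\cK}{\mathcal K}
\newcommand{\cL}{\mathcal L}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\polar}{polar}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\Shard}{Shard}

\title{\bfseries Random Sharding: Leverage-Aware Steepest Descent\\ with a Sharp Constant}
\author{Claude}
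\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The Aurora optimizer seeks the steepest update to a tall $m\times n$ matrix that has orthonormal columns and equal row norms. Compositions of row normalization and orthogonalization come with no constant-factor guarantee for this problem, and can even point uphill. We show that a single orthogonalization pass does. When $m=kn$, shuffle the rows, split them into $k$ square shards, and take the polar factor of each. The rescaled result meets both constraints exactly, and for every gradient it attains in expectation at least
\[
\alpha=\E\sqrt{\operatorname{Poisson}(1)}=0.7731\ldots
\]
of the optimal descent. No rule whose shards do not communicate has a better constant for all $k$. More generally, for matrices of any shape, Muon on $k$ random shards is steepest descent under a spectral constraint and a leverage cap of $1/k$, up to the factor $\alpha$. The proof is a Poisson comparison theorem for the nuclear norm, which also gives the best constant in a trace-class Rosenthal inequality. We further show that the exact problem is NP-hard for every $k\ge2$, and that a convex relaxation can be rounded to within $1-3\sqrt{n/m}$ of its optimum.
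\end{abstract}

\section{Introduction}
Muon~\cite{muon} updates a weight matrix along the polar factor of its momentum. For a tall matrix the rows of this factor can have very different lengths. Dewulf et al.~\cite{aurora} connect this imbalance to neuron death in MLP layers. They also find that imprecise orthogonalization hurts training. They therefore pose a \emph{dual-constraint problem}: find the steepest update with both orthonormal columns and equal row norms. Their optimizer, Aurora, alternates between the two constraints, and they name better solvers as a direction for future work.

Their convergence theorem concerns feasibility. It does not say how much descent survives the alternation. Later work gives reasons for concern. Two undamped rounds of the alternation can produce an ascent direction~\cite{chained}, and NorMuon, which normalizes rows once, is slower than Muon by a factor of order $m$ in the worst case~\cite{puzzle}. It has remained unclear whether an algorithm as cheap as Muon can meet both constraints and keep a constant fraction of the optimal descent.

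We answer this question with a device from distributed training. There, a matrix is cut into shards that are orthogonalized separately in order to save communication, and the result is usually regarded as an approximation to Muon. We show that when the shards are random, this procedure solves a different problem up to a universal constant: Muon's problem with a cap on the leverage of every row. The number of shards sets the cap. One shard gives Muon, $m$ shards give row normalization, and $m/n$ shards give the dual-constraint problem.

\paragraph{Contributions.} We prove the following.
\begin{enumerate}
\item \textbf{Random sharding is leverage-aware steepest descent.} With $k$ shards, the expected descent is at least $\alpha>0.773$ times the best possible under the leverage cap $1/k$ (Theorem~\ref{thm:main}). Nothing is assumed about the shape, rank, conditioning or row norms of the gradient. With square shards, both constraints of Aurora hold exactly.
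\item \textbf{Optimality.} We determine the sharp trade-off between the number of shards, the leverage of a competing update, and the fraction of its descent that is retained. No rule without communication between shards improves on this curve (Theorem~\ref{thm:lower}).
\item \textbf{A Poisson comparison for the nuclear norm.} We compare a Poisson sum of noncommuting matrices with a single scalar Poisson variable (Theorem~\ref{thm:poisson}). This gives the best constant in the Rosenthal inequality for trace-class square functions (Corollary~\ref{cor:rosenthal}).
\item \textbf{Complexity of the dual-constraint problem.} The problem is NP-hard at every integer expansion factor $k\ge2$ (Proposition~\ref{prop:hard}). Its convex relaxation becomes tight as the expansion factor grows (Theorem~\ref{thm:round}).
\end{enumerate}

\paragraph{Organization.} Section~\ref{sec:background} fixes notation and reviews earlier work. Section~\ref{sec:problem} studies the dual-constraint problem and its relaxation. Section~\ref{sec:shard} contains the algorithm, the main theorem and its converse. Section~\ref{sec:training} derives a training guarantee, and Section~\ref{sec:discussion} discusses limitations. Appendix~\ref{sec:proofs} contains the proofs.

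\section{Preliminaries and Related Work}\label{sec:background}
\textbf{Notation.} We write $\|\cdot\|_2$, $\|\cdot\|_F$ and $\|\cdot\|_*$ for the spectral, Frobenius and nuclear norms, and $\ip{G}{U}=\tr(G^\top U)$. The rows of $G$ and $U$ are $g_i^\top$ and $u_i^\top$, and $G_S$ consists of the rows indexed by $S$. If a $b\times n$ matrix has thin SVD $Y=P\Sigma Q^\top$, with $\Sigma$ of order $\min\{b,n\}$, then $\polar(Y)=PQ^\top$. For rank-deficient $Y$, any thin SVD may be used. In all cases $\ip{Y}{\polar(Y)}=\|Y\|_*$. The squared row norms of $\polar(G)$ are the \emph{leverage scores} of $G$.

Let $N_\lambda$ be a Poisson variable with mean $\lambda$, and set
\begin{equation}\label{eq:alpha}
\alpha(\lambda)=\E\sqrt{N_\lambda/\lambda},
\qquad
\alpha=\alpha(1)=e^{-1}\sum_{j\ge1}\frac{\sqrt j}{j!}=0.7731\ldots
\end{equation}
The variable $x=N_\lambda/\lambda$ has $\E x=1$ and $\E x^2=1+1/\lambda$. H\"older's inequality $\E x\le(\E\sqrt x)^{2/3}(\E x^2)^{1/3}$ then gives $\alpha(\lambda)\ge(1+1/\lambda)^{-1/2}$.

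\subsection{Row-Normalized Spectral Optimizers}
NorMuon~\cite{normuon} rescales rows after orthogonalization, MuonEq~\cite{muoneq} rescales them before it, and Aurora~\cite{aurora} iterates the two steps with damping. In frame theory, matrices that meet both constraints are called equal-norm Parseval frames, and alternating projection is a classical way to construct them~\cite{tropp}.

Kim, Ozkara and Park~\cite{chained} analyze the stateless versions of these optimizers as approximate linear minimization oracles. For NorMuon and MuonEq they obtain the approximation factor $1/\sqrt m$. They show that the best factor tends to zero with $m$ for every closed convex set containing the updates. For two undamped rounds of Aurora they exhibit negative alignment with the gradient. Zhang and Lin~\cite{puzzle} prove that the deterministic iteration complexity of NorMuon under spectral-norm smoothness has order $m$ times that of Muon.

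\subsection{Blockwise Orthogonalization and Random Submatrices}
Orthogonalizing blocks separately is an established technique~\cite{boreiko,muonbp}. Sengupta et al.~\cite{sengupta} compare it with the joint polar step, and note that square blocks have equal row norms. Dion2~\cite{dion2} orthogonalizes a selected, possibly random, subset of rows. The ingredients of our algorithm are therefore known, and our contribution is the guarantee. For a fixed partition into $k$ square blocks, the usual comparison of norms gives the factor $1/\sqrt k$ for the dual-constraint problem. We know of no better earlier bound, and $\alpha$ exceeds it for every $k\ge2$.

Norms of sums of independent matrices are described by noncommutative Rosenthal inequalities. Junge and Xu~\cite{jungexu} prove these for $1<p<\infty$, and Junge~\cite{junge} treats independent copies at $p=1$. The existence of some constant in Corollary~\ref{cor:rosenthal} belongs to that theory. What we add is its exact value. Haagerup and Musat~\cite{hm} found best constants for related Khintchine inequalities.

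Our proof uses Lindeberg's replacement method along a Poisson process. Poisson processes play a similar role in the $1-1/e$ correlation gap for submodular functions~\cite{ccpv}, and ratios such as \eqref{eq:alpha} occur in concave coverage problems~\cite{barman}. The function $S\mapsto\|G_S\|_*$ is submodular~\cite{fg}, so the correlation gap compares a random partition with the best \emph{partition}. We must compete with an arbitrary \emph{matrix}, which need not have any block structure. Lemma~\ref{lem:exchange} supplies that step.

\section{The Dual-Constraint Problem and Its Relaxation}\label{sec:problem}
For $m\ge n$, the problem of~\cite{aurora} with unit step size is to compute
\begin{equation}\label{eq:phi}
\Phi(G)=\max_{U\in\cM}\ip{G}{U},
\qquad
\cM=\Bigl\{U\in\R^{m\times n}:U^\top U=I_n,\ \|u_i\|^2=\tfrac nm\ \ \forall i\Bigr\}.
\end{equation}
Either constraint alone admits a closed-form solution. Together they make the problem hard.

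\begin{prop}\label{prop:hard}
Fix an integer $k\ge2$. Given a rational $kn\times n$ matrix $G$ and rationals $p,q\ge0$, it is NP-hard to decide whether $\sqrt k\,\Phi(G)\ge p+\sqrt q$.
\end{prop}

We therefore look for approximate solutions, and we measure them against a convex upper bound.

\begin{definition}[Leverage-capped descent]
For any $m,n$ and any cap $\ell>0$, let
\[
\Psi_\ell(G)=\max_{U\in\cK_\ell}\ip{G}{U},
\qquad
\cK_\ell=\bigl\{U\in\R^{m\times n}:\|U\|_2\le1,\ \|u_i\|^2\le\ell\ \ \forall i\bigr\}.
\]
\end{definition}

The cap $\ell=1$ is vacuous, so $\Psi_1(G)=\|G\|_*$ is the descent of Muon. Since $\cM\subseteq\cK_{n/m}$, we have $\Phi\le\Psi_{n/m}$. For wide MLP layers the two values are close.

\begin{theorem}[Rounding the relaxation]\label{thm:round}
Let $m>n$ and $r=n/m$. Using $O(m)$ eigendecompositions and plane rotations, a maximizer for $\Psi_r(G)$ can be converted into a random $X\in\cM$ with
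\[
\E\ip{G}{X}\ge(1-3\sqrt r)\,\Psi_r(G).
\]
\end{theorem}

This result requires solving a semidefinite program, and it is vacuous at the usual expansion factor of four. The next section gives a guarantee with neither drawback.

\section{Random Sharding}\label{sec:shard}
\subsection{The Update}
\begin{algorithm}[H]
\caption{$\Shard_k(G)$}\label{alg:shard}
\begin{algorithmic}[1]
\Require Momentum $G\in\R^{m\times n}$ and a number of shards $k$ dividing $m$
\State Draw a uniformly random partition of the rows into $S_1,\dots,S_k$, each of size $b=m/k$
\For{$j=1,\dots,k$ in parallel}
\State $X_{S_j}\gets\polar(G_{S_j})/\sqrt k$
\EndFor
\State \Return $X$
\end{algorithmic}
\end{algorithm}

A Newton--Schulz step on all shards costs $O(mn\min\{b,n\})$ operations, which is at most the order of a step on the whole matrix.

\begin{prop}\label{prop:feasible}
The output always lies in $\cK_{1/k}$. If $b\ge n$, its columns are orthonormal. If $b\le n$, all its rows have squared norm $1/k$. In particular, it lies in $\cM$ when $b=n$.
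\end{prop}

Feasibility holds for any partition, but descent does not. Let $m=kn$ with $k$ dividing $n$, and let the rows of $G$ be $k$ copies of each standard basis vector. Then $\Phi(G)=n\sqrt k$. A partition that keeps identical rows together gives only $\ip{G}{X}=n$. Thus the factor $1/\sqrt k$ is tight for fixed shards.

\subsection{The Descent Guarantee}
\begin{theorem}[Main theorem]\label{thm:main}
For every $G\in\R^{m\times n}$, every $k$ dividing $m$, and every $\ell>0$,
\[
\E\ip{G}{\Shard_k(G)}\ \ge\ \alpha\!\left(\frac1{k\ell}\right)\Psi_\ell(G).
\]
In particular,
\begin{equation}\label{eq:sandwich}
\alpha\,\Psi_{1/k}(G)\ \le\ \E\ip{G}{\Shard_k(G)}\ \le\ \Psi_{1/k}(G).
\end{equation}
If $m=kn$, then $\Shard_k(G)\in\cM$ and $\E\ip{G}{\Shard_k(G)}\ge\alpha\,\Phi(G)$.
\end{theorem}

The algorithm does not depend on $\ell$, so the first inequality holds for all caps at once. If $k$ does not divide $m$, we append zero rows to $G$ and delete the corresponding rows of the output. This changes neither $\Psi_\ell(G)$ nor the inner product, so both displayed bounds remain true. We record three consequences.

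\paragraph{Comparison with Muon.} If all leverage scores of $G$ are at most $\ell$, then $\Psi_\ell(G)=\|G\|_*$. Random sharding then retains at least $(1+k\ell)^{-1/2}$ of the descent of Muon. The loss is governed by $k\ell$, which can be much smaller than $k$.

\paragraph{The mean update is an exact steepest direction.} The middle term of \eqref{eq:sandwich} equals $F(G)=\sqrt k\,\E\|G_{S_1}\|_*$, which is a norm. The mean update $\bar X=\E\Shard_k(G)$ satisfies $\ip{G'}{\bar X}\le F(G')$ for all $G'$, with equality at $G'=G$. Hence $\bar X$ maximizes $\ip{G}{\cdot}$ over the convex body with support function $F$. By \eqref{eq:sandwich}, this body lies between $\alpha\cK_{1/k}$ and $\cK_{1/k}$.

\paragraph{The convex hull of the feasible set.} When $n$ divides $m$, comparing support functions gives $\alpha\cK_{n/m}\subseteq\operatorname{conv}\cM\subseteq\cK_{n/m}$.

\subsection{A Poisson Comparison for the Nuclear Norm}
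For a positive semidefinite $n\times n$ matrix $A$ and a matrix $Y$ with $n$ columns, define
\[
h(A)=\tr A^{1/2},
\qquad
f_A(Y)=h(A+Y^\top Y)-h(A).
\]
Then $h(Y^\top Y)=\|Y\|_*$. The quantity $f_A(Y)$ is the gain in nuclear norm from appending the rows of $Y$ to a matrix with Gram matrix $A$.

Consider finitely many matrices $G_i,V_i\in\R^{d_i\times n}$ and weights $\mu_i\ge0$. Assume that
\begin{equation}\label{eq:setup}
\|V_i\|_2\le1\ \ \forall i,
\qquad
\sum_i\mu_iV_i^\top V_i\preceq I_n,
\qquad\text{and put}\qquad
B=\sum_i\mu_iV_i^\top G_i .
\end{equation}
In Theorem~\ref{thm:main}, the $G_i$ are the rows of the gradient and the $V_i$ are the rescaled rows of a competing update.

\begin{lemma}[Exchange inequality]\label{lem:exchange}
Under \eqref{eq:setup}, every $A\succeq0$ satisfies $\sum_i\mu_if_A(G_i)\ge f_A(B)$.
\end{lemma}

Whatever a shard already contains, receiving each $G_i$ at rate $\mu_i$ is thus at least as valuable as receiving the single matrix $B$ at rate one. This lets us replace all arrivals by copies of $B$, after which only their number matters.

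\begin{theorem}[Poisson comparison]\label{thm:poisson}
Under \eqref{eq:setup}, let $\lambda>0$, and let $P_i$ be independent Poisson variables with means $\lambda\mu_i$. Then
\[
\E\,\tr\Bigl(\sum_iP_i\,G_i^\top G_i\Bigr)^{1/2}\ \ge\ \bigl(\E\sqrt{N_\lambda}\bigr)\,\|B\|_* .
\]
\end{theorem}

\begin{corollary}[Sharp Rosenthal inequality]\label{cor:rosenthal}
Let $X_1,\dots,X_m$ be independent random matrices with $n$ columns, each taking finitely many values. Put
\[
R=\inf_{X_i=Y_i+Z_i}\Bigl\{\tr\Bigl(\sum_i\E\,Y_i^\top Y_i\Bigr)^{1/2}+\sum_i\E\|Z_i\|_*\Bigr\},
\]
where $Y_i$ and $Z_i$ are functions of $X_i$. Then
\[
\alpha R\ \le\ \E\,\tr\Bigl(\sum_iX_i^\top X_i\Bigr)^{1/2}\ \le\ R,
\]
and both constants are best possible.
\end{corollary}

\subsection{Optimality Among Local Rules}
A shard could apply something other than a polar factor, and shards could coordinate through a shared random seed. Neither improves the constant.

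\begin{definition}[Local rule]
A \emph{local rule} draws, independently of $G$, a partition $S_1,\dots,S_k$ into equal parts together with maps $\varphi_1,\dots,\varphi_k$. It outputs the matrix $X$ with $X_{S_j}=\varphi_j(G_{S_j})$. We require only that $\|X\|_2\le1$ for every draw and every $G$.
\end{definition}

\begin{theorem}[Converse]\label{thm:lower}
Let $c$ be a positive integer, let $k$ divide $m=cn$, and put $\lambda=c/k$. Let $Q$ count the elements of $\{1,\dots,c\}$ in a uniformly random $(m/k)$-subset of $\{1,\dots,m\}$. For every local rule there is a nonzero $G$ such that
\[
\Phi(G)=\Psi_{1/c}(G)=\|G\|_*
\qquad\text{and}\qquad
\E\ip{G}{X}\le\bigl(\E\sqrt{Q/\lambda}\bigr)\,\Psi_{1/c}(G).
\]
If $n\to\infty$, and then $k\to\infty$ with $c/k\to\lambda_0>0$, the factor $\E\sqrt{Q/\lambda}$ tends to $\alpha(\lambda_0)$.
\end{theorem}

Hence the whole curve $\alpha(\cdot)$ in Theorem~\ref{thm:main} is sharp. Taking $c=k$ shows that $\alpha$ is the largest constant that local rules can achieve for \eqref{eq:phi} at all expansion factors. At $k=4$ and large $n$, the best constant lies between $0.773$ and $0.810$.

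\section{Convergence of Training}\label{sec:training}
Let $\|U\|_{(k)}=\max\{\|U\|_2,\sqrt k\max_i\|u_i\|\}$. This norm has unit ball $\cK_{1/k}$ and dual norm $\Psi_{1/k}$. Theorem~\ref{thm:main} can be inserted into the standard analysis of normalized momentum methods~\cite{cm,scion,chained}.

\begin{corollary}\label{cor:train}
Suppose that $\Psi_{1/k}(\nabla\cL(W)-\nabla\cL(W'))\le L\|W-W'\|_{(k)}$ for all $W,W'$, and that $\cL(W_0)-\inf\cL\le\Delta$. Conditionally on the past, let $G_t$ have mean $\nabla\cL(W_t)$ and Frobenius variance at most $\sigma^2$. For $\gamma\in(0,1]$, set $M_0=G_0$ and
\[
M_t=(1-\gamma)M_{t-1}+\gamma G_t,
\qquad
W_{t+1}=W_t-\eta\Shard_k(M_t),
\]
with a fresh partition at each step. Then
\[
\frac1T\sum_{t<T}\E\,\Psi_{1/k}(\nabla\cL(W_t))
\le\frac1\alpha\left[\frac{\Delta}{\eta T}+\frac{2L\eta}{\gamma}+2\sigma\sqrt n\Bigl(\sqrt\gamma+\frac1{\gamma T}\Bigr)\right].
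\]
\end{corollary}

The bracket is the bound that the same argument gives for an exact solver of the capped problem. The constant $L$ is never larger than the smoothness constant in the spectral norm. With exact gradients and $\gamma=1$, the bound falls below $\epsilon$ after $O(\Delta L/\epsilon^2)$ steps, with no further dependence on $m$, $n$ or $k$.

\section{Discussion and Future Work}\label{sec:discussion}
Row normalization was introduced to balance neurons, and sharding was introduced to save communication. Theorem~\ref{thm:main} shows that random sharding already performs steepest descent in the geometry that Aurora asks for, up to a sharp constant. The number of shards is therefore a choice of norm as well as a choice of hardware layout.

Our guarantees concern the worst case, and we have run no training experiments. On typical momentum matrices, Aurora may well be better aligned with the gradient. The shards do not communicate during orthogonalization, but a new partition requires moving rows between devices. Square shards also tend to be worse conditioned than tall matrices, which slows Newton--Schulz iterations. If an inexact routine returns contractions that capture $1-\varepsilon$ of each shard's nuclear norm, then the output stays in $\cK_{1/k}$ and the descent bound is multiplied by $1-\varepsilon$.

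Two questions remain open. For fixed $k$, we do not know whether random sharding attains the limiting value $\E\sqrt{\operatorname{Bin}(k,1/k)}$ of Theorem~\ref{thm:lower}. Also, Proposition~\ref{prop:hard} concerns exact solutions, so it does not exclude an approximation scheme for \eqref{eq:phi}.

\appendix
\section{Proofs from the Main Text}\label{sec:proofs}

\subsection{Proofs of Lemma~\ref{lem:exchange} and Theorem~\ref{thm:poisson}}
For $a\ge0$ we have $\int_0^\infty\log(1+a/t)\,t^{-1/2}dt=2\pi\sqrt a$. Summing over eigenvalues gives
\begin{equation}\label{eq:int}
h(A)=\frac1{2\pi}\int_0^\infty\log\det(I+A/t)\,\frac{dt}{\sqrt t}.
\end{equation}
Hence $h$ is concave on positive semidefinite matrices. The identity $\det(I+CD)=\det(I+DC)$ gives
\[
f_A(Y)=\frac1{2\pi}\int_0^\infty\log\det\bigl(I+Y(A+tI)^{-1}Y^\top\bigr)\frac{dt}{\sqrt t}.
\]
Therefore gains diminish:
\begin{equation}\label{eq:dr}
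0\preceq A\preceq A'\quad\Longrightarrow\quad f_{A'}(Y)\le f_A(Y).
\end{equation}

\begin{proof}[Proof of Lemma~\ref{lem:exchange}]
\emph{Step 1: a dual formula for the gain.} Let $H=A^{1/2}$. The number $h(A+Y^\top Y)$ is the nuclear norm of $H$ stacked on $Y$. By duality with the spectral norm,
\[
h(A+Y^\top Y)=\max\bigl\{\ip{P}{H}+\ip{Z}{Y}:P^\top P+Z^\top Z\preceq I\bigr\}.
\]
Fix $Z$ with $\|Z\|_2\le1$. The admissible $P$ are exactly the matrices $D(I-Z^\top Z)^{1/2}$ with $\|D\|_2\le1$. The maximum of $\ip{P}{H}$ over them is
\[
\|H(I-Z^\top Z)^{1/2}\|_*=h(A-HZ^\top ZH).
\]
Consequently,
\begin{equation}\label{eq:dual}
f_A(Y)=\max_{\|Z\|_2\le1}\bigl\{\ip{Z}{Y}-c(Z)\bigr\},
\qquad
c(Z):=h(A)-h(A-HZ^\top ZH),
\end{equation}
where $Z$ has the same shape as $Y$.

\emph{Step 2: the cost as an integral.} For $t>0$ let $R_t=H(A+tI)^{-1}H$, so that $0\preceq R_t\prec I$. Let $\psi(x)=-\log(1-x)$. We have
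\[
\frac{\det(A+tI-HZ^\top ZH)}{\det(A+tI)}=\det(I-ZR_tZ^\top).
\]
By \eqref{eq:int}, every contraction $Z$ with $n$ columns therefore satisfies
\begin{equation}\label{eq:cost}
c(Z)=\frac1{2\pi}\int_0^\infty\tr\psi(ZR_tZ^\top)\,\frac{dt}{\sqrt t}.
\end{equation}

\emph{Step 3: splitting a contraction does not increase its cost.} Let $C$ be an $n\times n$ matrix with $0\preceq C\prec I$. The function $\psi$ is convex and $\psi(0)=0$. Jensen's inequality in an eigenbasis of $C$ gives
\[
\psi(v^\top Cv)\le v^\top\psi(C)v\qquad\text{whenever }\|v\|\le1.
\]
Apply this to $v=V_i^\top e$, and sum over $e$ in an orthonormal eigenbasis of $V_iCV_i^\top$. The result is $\tr\psi(V_iCV_i^\top)\le\tr(V_i^\top V_i\,\psi(C))$. Since $\psi(C)\succeq0$, assumption \eqref{eq:setup} yields
\[
\sum_i\mu_i\tr\psi(V_iCV_i^\top)\le\tr\psi(C).
\]
Now let $Z$ be an $n\times n$ contraction. Taking $C=ZR_tZ^\top$ and integrating as in \eqref{eq:cost}, we obtain
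\begin{equation}\label{eq:split}
\sum_i\mu_i\,c(V_iZ)\le c(Z).
\end{equation}

\emph{Step 4: conclusion.} Let $Z$ attain the maximum in \eqref{eq:dual} for $Y=B$. Each $V_iZ$ is a contraction with the shape of $G_i$, so it is admissible in \eqref{eq:dual} for $Y=G_i$. Moreover $\sum_i\mu_i\ip{V_iZ}{G_i}=\ip{Z}{B}$. By \eqref{eq:split},
\[
\sum_i\mu_if_A(G_i)
\ge\ip{Z}{B}-\sum_i\mu_i\,c(V_iZ)
\ge\ip{Z}{B}-c(Z)
=f_A(B).\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:poisson}]
For $s\in[0,\lambda]$, take independent Poisson variables $P_i(s)$ with means $s\mu_i$, and an independent Poisson variable $N_{\lambda-s}$. Define
\[
A_s=\sum_iP_i(s)\,G_i^\top G_i+N_{\lambda-s}\,B^\top B .
\]
For a function $\phi$ of at most polynomial growth, termwise differentiation of the Poisson series gives $\frac{d}{d\tau}\E\phi(N_\tau)=\E[\phi(N_\tau+1)-\phi(N_\tau)]$. The function $h(A_s)$ grows at most like the square root of the total count, so this applies to each variable. By the chain rule and Lemma~\ref{lem:exchange},
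\[
\frac{d}{ds}\E h(A_s)=\E\Bigl[\sum_i\mu_if_{A_s}(G_i)-f_{A_s}(B)\Bigr]\ge0 .
\]
Thus $\E h(A_\lambda)\ge\E h(A_0)=(\E\sqrt{N_\lambda})\|B\|_*$.
\end{proof}

\subsection{Proofs of Proposition~\ref{prop:feasible}, Theorem~\ref{thm:main} and Corollary~\ref{cor:rosenthal}}
\begin{proof}[Proof of Proposition~\ref{prop:feasible}]
Let $O_j=\polar(G_{S_j})$. Each $O_j$ is a contraction, so its rows have norm at most one, and $X^\top X=\frac1k\sum_jO_j^\top O_j\preceq I$. If $b\ge n$, then $O_j^\top O_j=I_n$ for all $j$. If $b\le n$, then $O_jO_j^\top=I_b$ for all $j$.
\end{proof}

We pass from Poisson samples to samples of fixed size with the next lemma. Part (b) uses a coupling of Hoeffding~\cite{hoeffding}.

\begin{lemma}\label{lem:depoisson}
Let $b$ be a positive integer.
\begin{enumerate}
\item[(a)] Let $A\succeq0$, and let $Y_1,Y_2,\dots$ be i.i.d.\ matrices taking finitely many values. Put $a(t)=\E h(A+\sum_{s\le t}Y_s^\top Y_s)$. Then $\E a(N_b)\le a(b)$.
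\item[(b)] Let $S$ be a uniformly random $b$-subset of $\{1,\dots,m\}$, and let $P_1,\dots,P_m$ be independent Poisson variables with mean $b/m$. Then $\E\|G_S\|_*\ge\E h(\sum_iP_i\,g_ig_i^\top)$.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) By \eqref{eq:dr}, the increments $a(t+1)-a(t)$ are nonincreasing. The piecewise linear extension of $a$ is therefore concave, and Jensen's inequality applies.

(b) Use (a) with $A=0$ and $Y_s$ a uniformly random row of $G$. After $N_b$ draws, the multiplicities of the row indices are independent Poisson variables with mean $b/m$. The right side of (b) thus equals $\E a(N_b)$, which is at most $a(b)$.

It remains to show that $a(b)\le\E\|G_S\|_*$. Let $c_1\ge\dots\ge c_b\ge0$ be the multiplicities in $b$ independent uniform draws, padded with zeros. They sum to $b$. Independently, let $(i_1,\dots,i_b)$ be a uniformly random ordering of $S$. By symmetry, $\sum_sc_s\,g_{i_s}g_{i_s}^\top$ has the law of $\sum_{s\le b}Y_s^\top Y_s$. Its conditional mean given $S$ is $G_S^\top G_S$. The claim follows from the concavity of $h$.
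\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Let $U\in\cK_\ell$ attain $\Psi_\ell(G)$. Choose
\[
G_i=g_i^\top,\qquad V_i=u_i^\top/\sqrt\ell,\qquad\mu_i=\ell,\qquad\lambda=\frac1{k\ell}.
\]
Then $\|V_i\|_2\le1$ and $\sum_i\mu_iV_i^\top V_i=U^\top U\preceq I$, so \eqref{eq:setup} holds with $B=\sqrt\ell\,U^\top G$. In particular $\|B\|_*\ge\tr B=\sqrt\ell\,\Psi_\ell(G)$. Since $\lambda\mu_i=1/k=b/m$, Lemma~\ref{lem:depoisson}(b) and Theorem~\ref{thm:poisson} give
\[
\E\|G_S\|_*\ge\sqrt\lambda\,\alpha(\lambda)\,\sqrt\ell\,\Psi_\ell(G)=\frac{\alpha(\lambda)}{\sqrt k}\,\Psi_\ell(G).
\]
Each shard is a uniformly random $b$-subset, so
\[
\E\ip{G}{\Shard_k(G)}=\frac1{\sqrt k}\sum_{j=1}^k\E\|G_{S_j}\|_*=\sqrt k\,\E\|G_S\|_*\ge\alpha(\lambda)\,\Psi_\ell(G).
\]
The remaining claims follow by taking $\ell=1/k$ and using Proposition~\ref{prop:feasible} and $\Phi\le\Psi_{n/m}$.
\end{proof}

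\begin{proof}[Proof of Corollary~\ref{cor:rosenthal}]
For any decomposition, the triangle inequality for the nuclear norm of stacked matrices gives $h(\sum_iX_i^\top X_i)\le h(\sum_iY_i^\top Y_i)+\sum_i\|Z_i\|_*$. Taking expectations and using the concavity of $h$ proves the upper bound.

The quantity $R$ is the infimal convolution of two norms on a finite-dimensional space. Under the pairing $\sum_i\E\ip{V_i}{Y_i}$, their dual norms are $\|\sum_i\E V_i^\top V_i\|_2^{1/2}$ and $\max_i\operatorname{ess\,sup}\|V_i\|_2$. The dual of an infimal convolution is the maximum of the duals. Hence there are functions $V_i$ of $X_i$ with
\[
\|V_i\|_2\le1,\qquad\sum_i\E V_i^\top V_i\preceq I,\qquad\sum_i\E\ip{V_i}{X_i}=R.
\]
For each $i$ in turn, replace $X_i^\top X_i$ by the sum of a Poisson$(1)$ number of independent copies. By Lemma~\ref{lem:depoisson}(a) with $b=1$, applied conditionally on the other terms, this does not increase the expectation of $h$. The resulting sum has the form in Theorem~\ref{thm:poisson}. It is indexed by the pairs $(i,x)$, with weights $\Pr(X_i=x)$, $\lambda=1$ and $\tr B=R$. This proves the lower bound.

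For sharpness, let the $X_i$ be scalar Bernoulli variables with mean $1/m$. The choice $V_i=X_i$ shows that $R\ge1$, while $\E(\sum_iX_i^2)^{1/2}\to\alpha$ as $m\to\infty$. A single constant matrix attains the upper bound.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:lower}}
\begin{proof}
Fix a draw of the rule. For a shard $j$ and a column $l$, let $\gamma_{jl}=\sup_Y\|\varphi_j(Y)e_l\|^2$. The inputs of different shards can be chosen independently, and $\|Xe_l\|\le1$ for every input. Therefore $\sum_j\gamma_{jl}\le1$, and so $\sum_j\sqrt{\gamma_{jl}}\le\sqrt k$.

Let the rows of $G$ be $c$ copies of each of $e_1^\top,\dots,e_n^\top$, in uniformly random order. Then $\polar(G)=G/\sqrt c\in\cM$, so $\Phi(G)=\Psi_{1/c}(G)=\|G\|_*=n\sqrt c$. Let $Q_{jl}$ count the copies of $e_l^\top$ in shard $j$. It has the law of $Q$. Applying the Cauchy--Schwarz inequality to each column of each shard,
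\[
\E_G\ip{G}{X}\le\sum_{j,l}\sqrt{\gamma_{jl}}\;\E\sqrt{Q_{jl}}\le n\sqrt k\,\E\sqrt Q=\bigl(\E\sqrt{Q/\lambda}\bigr)\,n\sqrt c .
\]
This bound survives averaging over the draw of the rule. Hence some fixed ordering of the rows satisfies it.

As $n\to\infty$, the law of $Q$ tends to $\operatorname{Bin}(c,1/k)$, which in turn tends to the law of $N_{\lambda_0}$. Since $\E Q=\lambda$ stays bounded, $\sqrt Q$ is uniformly integrable, and the expectations converge.
\end{proof}

\subsection{Proof of Corollary~\ref{cor:train}}
\begin{proof}
Write $\Psi=\Psi_{1/k}$, $\nabla_t=\nabla\cL(W_t)$, $E_t=M_t-\nabla_t$ and $X_t=\Shard_k(M_t)$. Since $\|X_t\|_{(k)}\le1$, smoothness gives
\[
\cL(W_{t+1})\le\cL(W_t)-\eta\ip{\nabla_t}{X_t}+L\eta^2/2.
\]
By \eqref{eq:sandwich}, the mean of $\ip{\nabla_t}{X_t}$ over the partition at step $t$ is at least
\[
\alpha\Psi(M_t)-\Psi(E_t)\ge\alpha\Psi(\nabla_t)-2\Psi(E_t).
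\]
With $\beta=1-\gamma$ and $\xi_t=G_t-\nabla_t$, we have
\[
E_t=\beta^t\xi_0+\gamma\sum_{s=1}^t\beta^{t-s}\xi_s+\sum_{s=1}^t\beta^{t-s+1}(\nabla_{s-1}-\nabla_s).
\]
The $\xi_s$ are martingale differences, and $\Psi\le\sqrt n\,\|\cdot\|_F$. Hence $\E\Psi(E_t)\le\sigma\sqrt n(\beta^t+\sqrt\gamma)+L\eta\beta/\gamma$. Sum the descent inequality over $t<T$, and use $\sum_t\beta^t\le1/\gamma$ and $\frac12+2\beta/\gamma\le2/\gamma$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:round}}
We use a standard case of the Schur--Horn theorem~\cite{bm}. If $D\succeq0$ is $n\times n$ with trace $jr$, and $j\ge n$, then some $Y\in\R^{j\times n}$ has $Y^\top Y=D$ and all squared row norms equal to $r$. To construct it, pad $D^{1/2}$ with zero rows. Then repeatedly rotate a row that is too long against one that is too short, until one of them has squared norm $r$. At most $j$ rotations are needed.

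\begin{proof}
If $r>1/9$, it suffices to output any element of $\cM$ with a random sign. Assume that $r\le1/9$. Let $U$ attain $\Psi_r(G)$. Setting a row to zero preserves feasibility, so $\ip{g_i}{u_i}\ge0$ for all $i$. Put $j=\lceil m\sqrt r\,\rceil+n$ and $\delta=j/m$. Then
\[
\sqrt r+r\le\delta\le\sqrt r+2r<1.
\]
Choose a uniformly random set $J$ of $j$ rows, to be filled in last. For $i\notin J$, start with $x_i=u_i$. We lengthen these rows one at a time, maintaining
\[
\|x_i\|^2\le r
\qquad\text{and}\qquad
D:=I-\sum_{i\notin J}x_ix_i^\top\succeq0 .
\]

At every stage $\tr D\ge n-(m-j)r=\delta n$. A rescaled top eigenvector $w$ of $D$ therefore satisfies $\|w\|^2=\delta$ and $ww^\top\preceq D$. If $\|u_i\|^2<r$, replace $x_i=u_i$ by
\[
x_i=u_i\cos\theta+w\sin\theta,\qquad|\theta|<\pi/2 .
\]
Since $x_ix_i^\top\preceq u_iu_i^\top+ww^\top$, the new $D$ is positive semidefinite. With $\tau=\tan\theta$, the condition $\|x_i\|^2=r$ reads
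\[
(\delta-r)\tau^2+2\ip{u_i}{w}\tau+\|u_i\|^2-r=0 .
\]
Its roots satisfy $\tau_-<0<\tau_+$ and $|\tau_-\tau_+|\le r/(\delta-r)\le\sqrt r$. Choose between the two angles $\theta_\pm$ at random so that $\E\sin\theta=0$. Then $\E\sin^2\theta=|\sin\theta_-\sin\theta_+|\le\sqrt r$, and so $\E\cos\theta\ge\E\cos^2\theta\ge1-\sqrt r$. Conditionally on $J$ and the earlier choices,
\[
\E\ip{g_i}{x_i}\ge(1-\sqrt r)\ip{g_i}{u_i}.
\]
This also holds for rows with $\|u_i\|^2=r$, which we leave unchanged.

When all rows outside $J$ have been processed, $\tr D=jr$. Take $Y$ as above and set $X_J=\pm Y$ with a fair random sign. Then $X\in\cM$, and the rows in $J$ contribute zero in expectation. Hence
\[
\E\ip{G}{X}\ge(1-\delta)(1-\sqrt r)\,\Psi_r(G)\ge(1-2\sqrt r-2r)\,\Psi_r(G)\ge(1-3\sqrt r)\,\Psi_r(G).\qedhere
\]
\end{proof}

\subsection{Proof of Proposition~\ref{prop:hard}}
\begin{proof}
We reduce from the NP-complete problem \textsc{Partition}: given positive integers $w_1,\dots,w_s$ with $s\ge2$, decide whether some signed sum of them vanishes.

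\emph{Step 1: passing to squares.} Let $M=4\sum_iw_i$, and define positive rationals
\[
a_{2i-1}=M^i+w_iM^{-i},\qquad a_{2i}=M^i-w_iM^{-i}.
\]
They have polynomial bit length, and $a_{2i-1}^2-a_{2i}^2=4w_i$. Consider a signed sum $\sum_j\varepsilon_ja_j^2$. Suppose that some pair $(2i-1,2i)$ has equal signs, and take the largest such $i$. This pair contributes at least $2M^{2i}$ in absolute value. All other pairs together contribute at most $3\sum_{l<i}M^{2l}+M<2M^{2i}$. A vanishing sum must therefore have opposite signs in every pair. It follows that one exists if and only if the \textsc{Partition} instance has a solution.

\emph{Step 2: the gradient.} Let $n=2s-1$ and $\omega=\sum_ja_j\ge\|a\|$. The matrix $G$ has
\begin{itemize}
\item $n+1$ \emph{free} rows $a_je_1^\top$,
\item $k-2$ rows equal to $\omega e_1^\top$, and
\item $k-1$ rows equal to $e_l^\top$ for each $l=2,\dots,n$.
\end{itemize}
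This makes $kn$ rows. Let $V\in\sqrt k\,\cM$, so that $V$ has unit rows and $V^\top V=kI$. Let $F$ be its restriction to the free rows. Write the first entries of the next $k-2$ rows as $1-\zeta_j$ with $\zeta_j\ge0$, and put $\zeta=\sum_j\zeta_j$. Then
\[
\|Fe_1\|^2\le k-\sum_j(1-\zeta_j)^2\le2+2\zeta\le\bigl(\sqrt2+\zeta/\sqrt2\bigr)^2 .
\]
Therefore
\[
\ip{G}{V}\le\|a\|\bigl(\sqrt2+\zeta/\sqrt2\bigr)+\omega(k-2-\zeta)+(k-1)(n-1)\le p+\sqrt q,
\]
where $p=\omega(k-2)+(k-1)(n-1)$ and $q=2\|a\|^2$.

\emph{Step 3: the case of equality.} Put $z=a/\|a\|$. Equality holds exactly when $Fe_1=\sqrt2\,z$ and every row of $V$ that is not free equals the corresponding basis vector. Thus $\sqrt k\,\Phi(G)\ge p+\sqrt q$ if and only if some $F\in\R^{(n+1)\times n}$ has unit rows, $Fe_1=\sqrt2\,z$ and $F^\top F=\diag(2,1,\dots,1)$.

The last two conditions say that the remaining columns of $F$ form an orthonormal basis of $\{z,y\}^\perp$ for some unit vector $y\perp z$. In that case $FF^\top=I+zz^\top-yy^\top$. The rows of $F$ then have unit norm exactly when $y_j=\varepsilon_jz_j$ for some signs $\varepsilon_j$. Such a $y$ is orthogonal to $z$ exactly when $\sum_j\varepsilon_ja_j^2=0$. Step 1 completes the reduction.
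\end{proof}

\end{document}
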